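# Max-Plus Kernel-Based Reinforcement Learning: Realizability Suffices

Claude

*Autonomous unpublished manuscript*

## Abstract

We study exploration in finite-horizon MDPs whose optimal $Q$-functions are maxima of shifted kernel functions. Lipschitz $Q$-functions correspond to the case where the kernel is minus a metric. We show that the metric is unnecessary. If the optimal $Q$-functions belong to a finite class $\mathcal F$, a nested-quantile algorithm has regret $\widetilde O(H^2\sqrt{sK\log|\mathcal F|})$ over $K$ episodes of horizon $H$, where $s$ is a generalized packing number of $\mathcal F$. Nothing else is assumed about the transitions or the Bellman operator. Every class closed under maxima has $s\le\log_2(|\mathcal F|+1)$. For kernels with $N$ columns, the minimax regret is $\min\{N^{1/3}K^{2/3},N\sqrt K\}$, up to logarithms and powers of $H$. With minima in place of maxima, exponentially many episodes are required.

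## 1. Introduction

An agent facing a large state space can explore efficiently only if what it learns in one state carries over to others. Domingues et al. (2021) obtain such generalization from a metric $\rho$ on the state-action space. Their algorithm, Kernel-UCBVI, smooths the data with a kernel and extends the resulting optimistic values to all pairs $z=(x,a)$ by

$$Q(z)=\min_i\big[\widetilde Q(z_i)+L\rho(z,z_i)\big].\tag{1}$$

They point out a trade-off between two uses of kernels. Smoothing kernels do not need a function class closed under the Bellman operator, but they suffer from the curse of dimensionality. Reproducing kernels give $\sqrt K$ regret, but they rely on such closedness.

Formula (1) is a third use of a kernel: an expansion in which the sum is replaced by a minimum. Lipschitz functions are both minima of upward cones and maxima of downward cones, so the metric case does not reveal whether either representation matters. We therefore ask: *if $\rho$ is replaced by an arbitrary kernel, without symmetry or a triangle inequality, is it enough for exploration that $Q^*$ has such an expansion?* The answer is no for minima and yes for maxima.

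**Related work.** For Lipschitz $Q^*$ in dimension $d$, discretized Q-learning achieves the optimal rate $K^{(d+1)/(d+2)}$ (Song and Sun, 2019; Sinclair et al., 2019). It works more generally when $Q^*$ is nearly constant on the cells of a known partition (Dong et al., 2019). Long et al. (2026) sharpen Kernel-UCBVI for Lipschitz models, and Maran et al. (2024) exploit higher smoothness under a closedness condition.

Beyond partitions, realizability of $Q^*$ is often insufficient. It can leave the problem exponentially hard for finite classes (Krishnamurthy et al., 2016) and for linear ones (Weisz et al., 2021). Positive results typically add deterministic transitions (Wen and Van Roy, 2013) or structure in the Bellman errors (Jiang et al., 2017; Jin et al., 2021). Our condition concerns only the function class, and it covers classes that no small partition approximates.

Max-plus expansions have been used in deterministic control (Fleming and McEneaney, 2000; Akian et al., 2008; Berthier and Bach, 2020) and fitted Q-iteration (Liu and Kolarijani, 2024). Aubin-Frankowski and Gaubert (2024) develop their analogy with reproducing kernels. We know of no earlier regret bound for them.

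**Contributions.** **(1)** We define a packing number for arbitrary function classes and prove that it controls regret under realizability alone. **(2)** We show that, for every finite kernel, it characterizes sample complexity up to a square, a change of scale, and factors polynomial in $H$ and $\log N$. **(3)** We determine the minimax regret for kernels with $N$ columns. In the $K^{2/3}$ regime, an efficient algorithm attains it with the optimal power of $H$.

## 2. Setting

**Markov decision processes.** The MDP has a measurable state space $\mathcal X$, a finite set $\mathcal A$ of $A$ actions, transition kernels $P_h$ and mean rewards $r_h\ge0$, for $h\in[H]=\{1,\dots,H\}$. Let $\mathcal Z=\mathcal X\times\mathcal A$. Values are normalized so that $V_h^*\le1$. Observed rewards $R_h$ may be noisy, provided $\sum_h|R_h|\le2$. Dividing the rewards by $H$ puts the model of Domingues et al. on this scale.

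**Learning problem.** In episode $k$, an arbitrary initial state $x_1^k$ is revealed and the agent chooses a policy $\pi_k$. We bound the expectation of

$$\mathcal R(K)=\sum_{k=1}^K\big(V_1^*(x_1^k)-V_1^{\pi_k}(x_1^k)\big).$$

Throughout, $c>0$ is a universal constant and $\widetilde O$ hides logarithms of $H,N,K$. We make one structural assumption.

**Assumption 1.** The agent knows a class $\mathcal F$ of functions $\mathcal Z\to[0,1]$ and a number $\zeta\ge0$ such that, for every $h$, some $f_h^*\in\mathcal F$ satisfies $\|f_h^*-Q_h^*\|_\infty\le\zeta$.

## 3. Algorithm

### 3.1 Kernels and Packing Numbers

A *kernel* is any function $\psi:\mathcal Z\times\mathcal Y\to[-\infty,0]$. By convention, one column $\psi(\cdot,y)$ is identically zero; we append it when necessary. The *span* of $\psi$ is

$$\mathcal F_\psi=\Big\{z\mapsto\sup_{y\in\mathcal Y}\,[\psi(z,y)+\theta(y)]\ :\ \theta\in[0,1]^{\mathcal Y}\Big\}.$$

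We write $N=|\mathcal Y|$. A kernel on $\mathcal X$ gives one on $\mathcal Z$ by using a separate copy of its columns for each action.

**Definition 1.** Functions $f^1,\dots,f^n$ form an *$\epsilon$-packing* if there are points $z_1,\dots,z_n$ such that

$$f^i(z_i)>f^j(z_i)+\epsilon\qquad\text{for all }i\ne j.$$

For $\epsilon\ge0$, let $\mathrm{pack}(\mathcal F,\epsilon)$ be the largest size of an $\epsilon$-packing in $\mathcal F$.

This is a scale-sensitive version of tropical rank (Develin et al., 2005), and a one-sided relative of the star number (Hanneke and Yang, 2015).

**Example 1 (Metrics).** The span of $\psi=-L\rho$ consists of the $L$-Lipschitz functions into $[0,1]$. In a packing, adding the inequalities for $(i,j)$ and $(j,i)$ gives $\rho(z_i,z_j)>\epsilon/L$. Conversely, for $\epsilon<1$, cones of height one at such points form a packing. Definition 1 thus recovers the metric packing number.

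**Example 2 (Orders).** On $\mathcal X=[n]$, let $\psi(x,y)=0$ if $x\ge y$ and $-\infty$ otherwise. The span consists of the nondecreasing functions, with jumps allowed anywhere.

### 3.2 Nested Quantiles and Optimism

For a measure $\mu$ on a finite set, with total mass at least $\tau>0$, define the upper quantile

$$\mathrm{top}_\tau(X;\mu)=\max\{t:\mu(X\ge t)\ge\tau\}.$$

The algorithm keeps a distribution $\nu$ on tuples $\mathbf f=(f_1,\dots,f_H)\in\mathcal F^H$. Restrictions $\nu|_{\mathcal G}$ are not renormalized.

**Algorithm 1: Nested-Quantiles.** The inputs are $\epsilon$, $\zeta$, $s\ge\mathrm{pack}(\mathcal F,\epsilon)$ and $\gamma\in(0,1]$. Set $\eta=\gamma/(15sH^2)$ and start from uniform $\nu$. In each episode:

1. Observe $x_1$ and draw $u$ uniformly from $[0,1]$. Set $q=\max(u,\gamma)$ and $\tau=q/(3sH)$.
2. Let $v(\mathbf f)=\max_a f_1(x_1,a)$. Set $t=\mathrm{top}_q(v;\nu)$, $\mathcal G_{H+1}=\{v\ge t\}$ and $U_{H+1}=0$.
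3. For $h=H,\dots,1$, define
$$U_h(z)=\mathrm{top}_\tau\big(f_h(z);\nu|_{\mathcal G_{h+1}}\big),\qquad\mathcal G_h=\{\mathbf f\in\mathcal G_{h+1}:f_h\le U_h+\epsilon\text{ on }\mathcal Z\}.$$
4. Play greedily with respect to $U_1,\dots,U_H$. At each visited pair $z_h$, record
$$D_h=U_h(z_h)-R_h-\max_aU_{h+1}(x_{h+1},a),$$
$$T_h=\{\mathbf f\in\mathcal G_{h+1}:f_h(z_h)\ge U_h(z_h)\}.$$
5. Multiply $\nu(\mathbf f)$ by $e^{-\eta\ell(\mathbf f)}$ and renormalize, where
$$\ell(\mathbf f)=-v(\mathbf f)+\sum_{h=1}^H\frac{\mathbb 1\{\mathbf f\in T_h\}}{\nu(T_h)}\,(D_h-\epsilon-2\zeta).$$

The term $-v(\mathbf f)$ is borrowed from feel-good Thompson sampling (Zhang, 2022).

## 4. Theoretical Guarantees & Discussion

**Theorem 1.** *Suppose Assumption 1 holds and $2\le|\mathcal F|<\infty$. With $\gamma=\min\{1,H\sqrt{s\log|\mathcal F|/K}\}$, Algorithm 1 satisfies*

$$\mathbb E\mathcal R(K)\le\big(21+3\log(2K)\big)H^2\sqrt{sK\log|\mathcal F|}+KH(2\epsilon+3\zeta).$$

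The proof is sketched in Section 6 and given in Appendix B.

**Corollary 1.** *Under Assumption 1, the following bounds are achievable.*

*(i) If $\mathcal F$ is finite and closed under pointwise maxima,*

$$\mathbb E\mathcal R(K)\le\widetilde O\big(H^2\sqrt K\log|\mathcal F|\big)+3KH\zeta.$$

*(ii) If $\mathcal F=\mathcal F_\psi$ and $N<\infty$, then $s=\mathrm{pack}(\mathcal F_\psi,\epsilon)\le N$ and*

$$\mathbb E\mathcal R(K)\le\widetilde O\big(H^2s\sqrt K\big)+KH(5\epsilon+3\zeta).$$

The following lower bounds are proved in Appendix D.

**Theorem 2.** *In each case, every algorithm has the stated expected regret on some instance with $\zeta=0$.*

*(a) For every kernel $\psi$ on $\mathcal X$ with $s=\mathrm{pack}(\mathcal F_\psi,\epsilon)\in[2,\infty)$, and $A\ge2$ actions: at least $c\min\{\epsilon K,\sqrt{sAK}\}$.*

*(b) For $H=1$, $s\ge2$, $n\ge1$ and $K\ge ns$, and some class with $|\mathcal F|=s^n$ and $\mathrm{pack}(\mathcal F,0)\le s$: at least $c\sqrt{nsK}$.*

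*(c) For $N\ge4$ and $K\ge H^2N$, and some kernel with $N$ columns: at least*

$$c\min\big\{(H^2N)^{1/3}K^{2/3},\ N\sqrt{HK}\big\}.$$

*(d) For $K\le2^{H-1}$, when instead $Q_h^*=\min_y[\phi(\cdot,y)+\theta_h(y)]$ for a certain known $\phi$ with $2H$ columns: at least $K/2$.*

**Comparison to lower bounds.** By (b), Theorem 1 has the optimal dependence on $s$, $|\mathcal F|$ and $K$, up to logarithms of $s$ and $K$. For an individual finite kernel on states, write $s(\epsilon)=\mathrm{pack}(\mathcal F_\psi,\epsilon)$. Using one copy per action multiplies the packing number by at most $A$. By (a) and Corollary 1, the number $K_\varepsilon$ of episodes needed for average regret $\varepsilon$ satisfies

$$c\,\frac{A\,s(\varepsilon/c)}{\varepsilon^2}\ \le\ K_\varepsilon\ \le\ \widetilde O\Big(\frac{H^4A^2\,s(\varepsilon/(10H))^2}{\varepsilon^2}\Big),$$

whenever $s(\varepsilon/c)\ge2$.

**Comparison to discretization.** Suppose only that each $Q_h^*(\cdot,a)$ is nondecreasing on $[n]$. A partition that approximates all such functions to error below $1/2$ needs $n$ cells, so tabular and aggregation bounds are polynomial in $n$.

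Apply Theorem 1 to the nondecreasing functions with values in $\{0,1/m,\dots,1\}$. Here $\zeta=1/m$ and $|\mathcal F|\le(n+1)^{mA}$. Moreover, $\mathrm{pack}(\mathcal F,0)\le mA$, because monotonicity prevents two members of a packing from winning with the same action and value. Optimizing $m$ gives regret

$$\widetilde O\big(H^{3/2}A^{1/2}K^{3/4}\sqrt{\log(n+1)}\big).$$

The dependence on the number of states is exponentially smaller, and the transitions need not be monotone.

**Regularity assumptions.** Corollary 1(ii) with $\epsilon=\zeta=0$ gives $\widetilde O(H^2N\sqrt K)$ regret without Bellman closedness. No comparable bound holds for the linear span of $N$ features (Weisz et al., 2021). In addition, the misspecification $\zeta$ is not multiplied by any dimension.

## 5. Improving the Computational Complexity

Algorithm 1 enumerates $\mathcal F^H$. For a finite kernel, we can instead store $HN$ coefficients and spend $O(AN)$ time per step. Set

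$$\iota=\log(3HNK^3),\qquad\eta=\tfrac1{24}\min\{(H^2N/K)^{1/3},1/H\},\qquad\alpha=\frac{\eta^2}{H\iota},\qquad b=\frac\eta H.$$

**Algorithm 2: Max-Plus-Q.** Initialize all $\theta_h(y)$ to $2$. Let $V_{H+1}=0$ and

$$V_h(x)=\max_{a,y}\,[\psi((x,a),y)+\theta_h(y)].$$

At step $h$, choose a maximizing pair $(a_h,y_h)$ at $x_h$ and play $a_h$. Compute $D_h=V_h(x_h)-R_h-V_{h+1}(x_{h+1})$ and update one coefficient:

$$\theta_h(y_h)\leftarrow\mathrm{clip}_{[0,2]}\Big(\theta_h(y_h)-\alpha\big(D_h-\eta D_h^2-2\zeta-b\big)\Big).$$

**Theorem 3.** *Under Assumption 1 with $\mathcal F=\mathcal F_\psi$, Algorithm 2 satisfies*

$$\mathbb E\mathcal R(K)\le\widetilde O\big((H^2N)^{1/3}K^{2/3}+H^4N\big)+7KH\zeta.$$

The proof is in Appendix C. Combining it with Corollary 1 and Theorem 2(c) gives the minimax rate.

**Corollary 2.** *Over kernels with $N\ge4$ columns and $\zeta=0$, the minimax regret is*

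$$\widetilde\Theta\big((H^2N)^{1/3}K^{2/3}\big)\qquad\text{for }H^5N\le K\le N^4/H.$$

*For $K\ge\max\{H^2N,N^4/H\}$, it lies between $cN\sqrt{HK}$ and $\widetilde O(H^2N\sqrt K)$.*

**Example 3 (The Gaussian kernel).** Suppose each $f=Q_h^*(\cdot,a)$ is convex and $1$-Lipschitz on $[0,1]^d$. Use the log-Gaussian kernel $-|x-y|^2$, with $y$ in a $\sigma$-net of $[-1,2]^d$. With $\theta(y)=\min_x[f(x)+|x-y|^2]$, every shifted column lies below $f$.

Given $x_0$, take a subgradient $g$ with $|g|\le1$ and a net point $y$ within $\sigma$ of $x_0+g/2$. Completing the square gives $\theta(y)-|x_0-y|^2\ge f(x_0)-\sigma^2$. Shift each column to have maximum zero, and raise negative coefficients to zero. Assumption 1 then holds with $\zeta=\sigma^2$ and $N=O(A\sigma^{-d})$.

For fixed $H,A,d$, Theorem 3 yields regret $\widetilde O(K^{(d+4)/(d+6)})$. For $d>2$, this is below the optimal Lipschitz rate $K^{(d+1)/(d+2)}$.

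## 6. Proof Sketch

### 6.1 Simultaneous quantiles

At any one point, less than $\tau$ of the mass exceeds the quantile $U_h$. Lemma 1 shows that at most $2s\tau$ exceeds $U_h+\epsilon$ *anywhere*. This is the only use of the packing number in Theorem 1.

### 6.2 Optimism

Each step of the backward pass discards at most $2s\tau$ of the mass. These losses add over the $H$ steps, so some tuple survives. Hence $U_1$ promises at least $t-\epsilon$.

### 6.3 Bounding the regret

Every tuple in $T_h$ lies above $U_h$ at the visited pair, and below $U_{h+1}+\epsilon$ everywhere. Its Bellman error is therefore at least that of $U$, up to $\epsilon$, whatever the transition kernel is. We can thus charge the observed error $D_h$ to a set of mass at least $\tau$, without penalizing the true tuple in expectation. Exponential weights bound the total charge, and the errors $D_h$ telescope to the promised value minus the return.

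## 7. Conclusion

Closure under maxima is enough to explain why Lipschitz value functions can be learned without Bellman closedness. It extends that guarantee to arbitrary kernels and allows $\sqrt K$ regret.

Some gaps remain. Our bounds hold in expectation and require a known $\zeta$. The $\sqrt K$ algorithm is inefficient, and its power of $H$ does not match the lower bound. Our general bounds also need not be sharp for a particular kernel: for metrics, Theorem 3 gives the exponent $(d+2)/(d+3)$, whereas $(d+1)/(d+2)$ is optimal.

## Appendix A. Packing Lemmas

**Lemma 1.** *Let $(f^i)_{i\in I}$ be a finite family in $\mathcal F$, with positive weights $\mu_i$ of total mass at least $\tau$. Let $U(z)=\mathrm{top}_\tau(f^i(z);\mu)$ and*

$$B=\{i:f^i(z)>U(z)+\epsilon\text{ for some }z\}.$$

*Then $\mu(B)\le2\tau\,\mathrm{pack}(\mathcal F,\epsilon)$.*

*Proof.* We use the Caro–Wei argument for independent sets. Assume $B\neq\emptyset$ and choose a witness $z_i$ for each $i\in B$. For $i,j\in B$, write $i\to j$ if $f^j(z_i)>U(z_i)$. Then $i\to i$, and $\mu\{j:i\to j\}<\tau$ by the definition of $U$. With $\Gamma_i=\{j:i\to j\text{ or }j\to i\}$, it follows that

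$$\sum_{i\in B}\mu_i\,\mu(\Gamma_i)\le2\tau\mu(B).$$

Give each $i\in B$ an independent exponential clock of rate $\mu_i$, and select $i$ if its clock rings first in $\Gamma_i$. Distinct selected indices $i,j$ are not adjacent, so

$$f^j(z_i)\le U(z_i)<f^i(z_i)-\epsilon.$$

The selected functions therefore form an $\epsilon$-packing. By Cauchy–Schwarz, their expected number is

$$\sum_{i\in B}\frac{\mu_i}{\mu(\Gamma_i)}\ge\frac{\mu(B)^2}{\sum_{i\in B}\mu_i\mu(\Gamma_i)}\ge\frac{\mu(B)}{2\tau}.\qquad\square$$

Call $\max\{0,\psi(\cdot,y)+\theta\}$, with $\theta\in[0,1]$, an *atom*. Atoms belong to $\mathcal F_\psi$.

**Lemma 2.** *Let $N<\infty$ and $s=\mathrm{pack}(\mathcal F_\psi,\epsilon)$. Then $s\le N$, and every $f\in\mathcal F_\psi$ is uniformly within $\epsilon$ of a maximum of at most $2s\log_2(2N)$ atoms.*

*Proof.* In a packing, let $\theta^i$ be the coefficients of $f^i$, and let column $y_i$ attain $f^i(z_i)$. Then $\theta^i(y_i)>\theta^j(y_i)$ for all $j\ne i$. The $y_i$ are thus distinct, so $s\le N$.

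For the second claim, we follow the sampling argument of Clarkson (1995). Write $f$ as a maximum of $N$ atoms. Say that an atom *violates* a set of atoms if it exceeds their maximum by more than $\epsilon$ somewhere.

Among any $2s+1$ atoms, those that violate the other $2s$ form a packing, so there are at most $s$ of them. Suppose more than $2s$ atoms remain, and sample $2s$ without replacement. By symmetry, a further random atom violates the sample with probability at most $s/(2s+1)<1/2$. Hence some sample is violated by fewer than half of the remaining atoms.

Keep that sample and repeat on its violators. When at most $2s$ atoms remain, keep them all. There are at most $\log_2(2N)$ rounds, and every discarded atom is at most $\epsilon$ above the maximum of those kept. $\square$

## Appendix B. Optimism and Regret Bound

**Proof of Theorem 1.** Since $\mathcal R(K)\le K$, we may assume $\epsilon+2\zeta\le1$ and $\gamma=H\sqrt{s\log|\mathcal F|/K}\le1$. Fix an episode, and condition on the past and on $x_1$. Write $\nu(g)$ for the $\nu$-mean of a function $g$.

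*Optimism.* Lemma 1 gives $\nu(\mathcal G_h)\ge\nu(\mathcal G_{h+1})-2s\tau$. As $\nu(\mathcal G_{H+1})\ge q$, backward induction gives $\nu(\mathcal G_h)\ge q/3\ge\tau$ for all $h$. Thus all quantiles are defined, and $\nu(T_h)\ge\tau$. Any tuple in $\mathcal G_1$ shows that

$$\max_aU_1(x_1,a)\ge t-\epsilon.$$

Moreover, $\int_0^1\mathrm{top}_u(v;\nu)\,du=\nu(v)$ and $0\le v\le1$, so $\mathbb Et\ge\nu(v)-\gamma$.

*The average loss.* Because play is greedy,

$$\sum_hD_h=\max_aU_1(x_1,a)-\sum_hR_h.$$

Each factor $\mathbb 1\{\mathbf f\in T_h\}/\nu(T_h)$ has $\nu$-mean one. For the policy $\pi$ played in this episode, we obtain

$$\mathbb E\,\nu(\ell)\ge-\mathbb EV_1^\pi(x_1)-\gamma-\epsilon-H(\epsilon+2\zeta).\tag{2}$$

*The loss of the true tuple.* Let $\mathbf f^*=(f_1^*,\dots,f_H^*)$. The set $T_h$ is determined before $(R_h,x_{h+1})$ is drawn. If $\mathbf f^*\in T_h$, then

$$U_h(z_h)\le Q_h^*(z_h)+\zeta,\qquad\max_aU_{h+1}(\cdot,a)\ge V_{h+1}^*-\zeta-\epsilon.$$

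The second inequality uses $\mathbf f^*\in\mathcal G_{h+1}$, and is trivial for $h=H$. By the Bellman equation, the conditional mean of $D_h$ is then at most $\epsilon+2\zeta$. Consequently,

$$\mathbb E\,\ell(\mathbf f^*)\le-V_1^*(x_1)+\zeta.\tag{3}$$

*Exponential weights.* Since $|D_h-\epsilon-2\zeta|\le4$, we have $|\ell|\le5H/\tau\le1/\eta$. The triangle inequality in $L^2(\nu)$ gives

$$\nu(\ell^2)\le\big(1+4H/\sqrt\tau\big)^2\le75sH^3/q.$$

Also, $\mathbb E[1/q]=1+\log(1/\gamma)$.

Now restore the episode index. The inequality $e^{-w}\le1-w+w^2$, valid for $|w|\le1$, gives, on every sample path,

$$-H\log|\mathcal F|-\eta\sum_k\ell_k(\mathbf f^*)\le\sum_k\log\nu_k(e^{-\eta\ell_k})\le\sum_k\big[-\eta\nu_k(\ell_k)+\eta^2\nu_k(\ell_k^2)\big].$$

Taking expectations and using (2) and (3),

$$\mathbb E\mathcal R(K)\le\frac{15sH^3\log|\mathcal F|}\gamma+5\gamma HK\Big(1+\log\frac1\gamma\Big)+\gamma K+KH(2\epsilon+3\zeta).$$

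Substituting $\gamma$ and using $\log(1/\gamma)\le\frac12\log(2K)$ proves the theorem. $\square$

**Proof of Corollary 1.** (i) Distinct nonempty subsets of a $0$-packing have distinct maxima. Hence $2^s-1\le|\mathcal F|$ for $s=\mathrm{pack}(\mathcal F,0)$, and Theorem 1 applies with $\epsilon=0$.

(ii) Let $\mathcal F'\subset\mathcal F_\psi$ consist of the maxima of at most $2s\log_2(2N)$ atoms whose coefficients are multiples of $1/K$. Then $\mathrm{pack}(\mathcal F',\epsilon)\le s$ and

$$\log|\mathcal F'|\le2s\log_2(2N)\log\big(N(K+1)\big).$$

By Lemma 2, $\mathcal F'$ satisfies Assumption 1 with error $\zeta+\epsilon+1/K$. Apply Theorem 1 to $\mathcal F'$. $\square$

## Appendix C. The Efficient Algorithm

We prove Theorem 3. Let $\theta_h^*\in[0,1]^{\mathcal Y}$ represent $f_h^*$. Because of the zero column, $0\le V_h\le2$, so $|D_h|\le4$.

**Concentration.** Fix $(h,y)$. At its $i$-th update, let $D_i$ be the observed error and $\bar D_i$ its conditional mean. Put

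$$W_i=\bar D_i-D_i+\eta D_i^2,$$

with $W_i=0$ if that update never occurs. For $0\le t\le\eta$, the inequality $e^{w-w^2}\le1+w$, valid for $|w|\le1/2$, gives

$$\mathbb E[e^{-tW_i}\mid\text{past}]\le e^{-t\bar D_i}(1+t\bar D_i)\le1.$$

For fixed $m<n$, apply this with $t_i=\eta(1-\alpha)^{n-i}$ and use Markov's inequality. A union bound gives an event $\mathcal E$, of probability at least $1-1/K$, on which

$$\sum_{i=m+1}^n\alpha(1-\alpha)^{n-i}W_i\ge-\frac{\alpha\iota}\eta=-b\tag{4}$$

for all $h$, $y$ and $0\le m<n\le K$.

**Optimism.** We show by induction over updates that, on $\mathcal E$, all coefficients satisfy $\theta_h\ge\theta_h^*$ and clipping at zero is never active.

The induction hypothesis gives $V_{h+1}\ge V_{h+1}^*-\zeta$. Since $\psi(z,y)+\theta_h^*(y)\le Q_h^*(z)+\zeta$, the $n$-th update of $(h,y)$ satisfies

$$\bar D_n\le\theta_h(y)-\theta_h^*(y)+2\zeta.$$

Let $g_n$ be the value of $\theta_h(y)-\theta_h^*(y)-b$ after this update but before clipping, and set $g_0=0$. Since $2-\theta_h^*(y)-b\ge0$, the update rule yields

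$$g_n\ge(1-\alpha)\min(0,g_{n-1})+\alpha W_n.$$

Unrolling shows that $g_n$ is at least the smallest of the sums in (4) over $m<n$. Hence $g_n\ge-b$. The unclipped coefficient is therefore at least $\theta_h^*(y)\ge0$, which completes the induction.

**Regret.** On $\mathcal E$, clipping can only decrease a coefficient. Telescoping the updates at step $h$ gives

$$\sum_k\big(D_h^k-\eta(D_h^k)^2\big)\le K(2\zeta+b)+2N/\alpha.$$

Outside $\mathcal E$, the left side is at most $4K$. Let $V_h^k$ be the value estimate at the start of episode $k$, and define

$$\delta_h^k=V_h^k(x_h^k)-V_h^{\pi_k}(x_h^k),\qquad S=\max_{h\le H+1}\sum_k\mathbb E\delta_h^k.$$

Since $\mathbb E\delta_h^k=\sum_{j\ge h}\mathbb ED_j^k$,

$$S\le\eta\sum_{k,h}\mathbb E(D_h^k)^2+2KH\zeta+\eta K+2HN/\alpha+4H.\tag{5}$$

We bound the squares through the law of total variance, as in Azar et al. (2017). Write $D_h^k=\delta_h^k-\delta_{h+1}^k-M_h^k$, where

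$$M_h^k=R_h^k+V_{h+1}^{\pi_k}(x_{h+1}^k)-V_h^{\pi_k}(x_h^k).$$

These are the martingale increments of the return, so $\sum_h\mathbb E(M_h^k)^2\le4$.

We always have $-1\le\delta_h^k\le2$, and $\delta_h^k\ge-\zeta$ on $\mathcal E$. Using $\delta^2\le2\delta+4\max(-\delta,0)$, we get $\sum_k\mathbb E(\delta_h^k)^2\le2S+4K\zeta+4$. Thus

$$\sum_{k,h}\mathbb E(D_h^k)^2\le12K+6H(2S+4K\zeta+4).$$

Insert this in (5). As $\eta\le1/(24H)$,

$$S\le26\eta K+4H^2N\iota/\eta^2+6KH\zeta+10H.$$

Finally, optimism gives $\mathbb E\mathcal R(K)\le S+K\zeta+1$. Substituting $\eta$ proves Theorem 3. $\square$

## Appendix D. Lower Bounds

We use a variant of the argument of Auer et al. (2002).

**Lemma 3.** *A learner chooses one of $n\ge2$ arms in each of $T$ rounds. With probability at most $p$, independently of everything else, it then sees a Bernoulli outcome. The mean is $1/2+\Delta$ for a uniformly random arm $\omega$, and $1/2$ for the others. If*

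$$\Delta\le\tfrac15\min\{1,\sqrt{n/(pT)}\},$$

*then the learner misses $\omega$ in at least $T/4$ rounds in expectation.*

*Proof.* Let $T_a$ count the choices of arm $a$. Let $\mathbb P_a$ be the law when $\omega=a$, and $\mathbb P_0$ the law when all means are $1/2$. Then $\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le3p\Delta^2\mathbb E_0T_a$. The inequalities of Pinsker and Jensen give

$$\frac1n\sum_a\mathbb E_aT_a\le\frac Tn+T\sqrt{\frac{3p\Delta^2T}{2n}}\le\frac{3T}4.\qquad\square$$

**Proof of Theorem 2(a).** Take an $\epsilon$-packing $(f^i,x_i)_{i\le s}$; necessarily $\epsilon<1$. Draw independent uniform actions $\omega_i$ and set $\Delta=\frac15\min\{\epsilon,\sqrt{sA/K}\}$. Let rewards vanish after the first step, and define

$$r_1(x,a)=\max_i\max\big\{0,\ f^i(x)-\Delta\mathbb 1\{a\ne\omega_i\}\big\}.$$

The span is closed under maxima and under $f\mapsto\max(0,f-\Delta)$, so $r_1(\cdot,a)\in\mathcal F_\psi$. By the packing property,

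$$r_1(x_i,a)=f^i(x_i)-\Delta\mathbb 1\{a\ne\omega_i\}.$$

At $x_i$, let the observed reward be $f^i(x_i)-\Delta-1/2$ plus the Bernoulli outcome of Lemma 3. With $m=\min(s,K)$, present each of $x_1,\dots,x_m$ for $\lfloor K/m\rfloor$ episodes. Lemma 3 with $p=1$ gives regret at least $K\Delta/8$. $\square$

**Proof of Theorem 2(b).** The actions are $[s]$, and the states are words over $[s]$ of length less than $n$. Set $\Delta=\frac15\sqrt{ns/K}$. For $\omega\in[s]^n$, let $f^\omega(x,a)=1/2$ if $x$ is a prefix of $\omega$ but $xa$ is not. Otherwise let $f^\omega(x,a)=1/2+\Delta$.

Consider a packing with at least two members, and let $x_0$ be the longest common prefix of its words. Suppose two of them, $\omega$ and $\omega'$, have the same letter after $x_0$. Some third word $\omega''$ has a different letter there. At the point $(x,a)$ where $f^\omega$ wins, both $\omega'$ and $\omega''$ must have prefix $x$. Hence $x$ is a prefix of $x_0$, which forces $f^\omega(x,a)=f^{\omega'}(x,a)$, a contradiction. The letters after $x_0$ are therefore distinct, and the packing has size at most $s$.

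Draw $\omega$ uniformly and use Bernoulli rewards with mean $f^\omega$. Present the $n$ proper prefixes of $\omega$ in increasing order of length, for $\lfloor K/n\rfloor$ episodes each. Every phase is a fresh instance of Lemma 3, so the regret is at least $K\Delta/8$. $\square$

**Proof of Theorem 2(c).** Use $n=N-2$ actions and set

$$m=\big\lfloor\min\{n/2,(HK/n)^{1/3}\}\big\rfloor\ge1,\qquad\Delta=\tfrac18\sqrt{Hnm/K}.$$

Then $m\Delta/H\le1/8$, and $\Delta\le1/8$ because $K\ge H^2n$.

*The kernel.* The states are pairs $(j,J)$, with $j\in[m]$ and $J\subset[n]$, together with an absorbing state of reward zero. Besides the zero column, there is a column $\circ$ that equals $0$ on nonabsorbing states, and one column for each $y\in[n]$:

$$\psi\big((j,J,a),y\big)=(j-m)\Delta/H\qquad\text{if }a=y\notin J.$$

All unspecified entries are $-\infty$.

*The value functions.* Independently for each $h$, draw a uniform sequence of distinct actions $\omega_{h,1},\dots,\omega_{h,m}$. Let $w_{H+1}=0$ and

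$$w_h=\frac{1/2+\Delta}H+\Big(1-\frac1H\Big)w_{h+1}\le\frac58.$$

Define $f_h\in\mathcal F_\psi$ by the coefficients

$$\theta_h(\circ)=w_h-\Delta/H,\qquad\theta_h(\omega_{h,i})=w_h+(m-i)\Delta/H,$$

with all others zero. They lie in $[0,1]$. At the state $x_{h,j}=(j,\{\omega_{h,i}:i<j\})$,

$$f_h(x_{h,j},a)=w_h-\frac\Delta H\,\mathbb 1\{a\ne\omega_{h,j}\}.\tag{6}$$

*The MDP.* From $x_{h,j}$ at step $h$, the process is absorbed with probability $1/H$. It then pays a Bernoulli reward of mean $1/2+\Delta\mathbb 1\{a=\omega_{h,j}\}$. Otherwise it pays zero and moves to $x_{h+1,j}$, or ends if $h=H$. From every other state, it pays $f_h(x,a)$ and is absorbed. Backward induction and (6) give $Q_h^*=f_h$.

*The regret.* In phase $j=1,\dots,m$, start $T=\lfloor K/m\rfloor$ episodes at $x_{1,j}$. Fix $(h,j)$, and condition on the sequences of the other steps and on $(\omega_{h,i})_{i<j}$. Then $\omega_{h,j}$ is uniform over at least $n/2+1$ actions and independent of earlier phases.

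During phase $j$, it affects the observations only upon absorption at step $h$. This event has probability at most $1/H$, independently of the actions. By Lemma 3, the policy prescribes a wrong action at $x_{h,j}$ in at least $T/4$ episodes on average.

Step $h$ is reached without absorption with probability at least $1/e$, and a wrong action there has gap $\Delta/H$. Summing over $h$ and $j$,

$$\mathbb E\mathcal R(K)\ge\frac{mT\Delta}{4e}\ge\frac{\sqrt{HnmK}}{64e}.$$

Substituting $m$ proves the claim. $\square$

**Proof of Theorem 2(d).** This is a combination lock with a uniform key $\omega\in\{0,1\}^H$. The state is a register $x\in\{0,1\}^{H-1}$, and at step $h<H$ the binary action is written into bit $h$. The only reward is $1$, paid at step $H$ if $(x,a)=\omega$. Thus

$$Q_h^*(x,a)=\min\Big\{\mathbb 1\{a=\omega_h\},\ \min_{i<h}\mathbb 1\{x_i=\omega_i\}\Big\}.$$

Use one column for each event $\{x_i=e\}$ or $\{a=e\}$, where $e\in\{0,1\}$. The column equals $0$ on its event and $+\infty$ elsewhere. Then $Q_h^*$ is a minimum of these $2H$ columns with coefficients in $\{0,1\}$, the columns with $i\ge h$ receiving coefficient $1$.

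Any algorithm finds the key within $K$ episodes with probability at most $K2^{-H}\le1/2$. Its expected regret is therefore at least $K/2$. $\square$
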